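# Sampling With Replacement Can Need Exponentially Less Memory Than a Full Random-Order Scan

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sample drawn without replacement is normally considered at least as useful as one of the same size drawn with replacement, because the repetitions can be added afterwards. Adding them takes memory. We ask whether the comparison survives when the sample is streamed through a small summary, and we show that it does not.**

**We construct a promise decision problem about relations with $N$ tuples of $O(\log N)$ bits each. It can be solved with $O(\log N)$ bits of memory from a 10% sample drawn with replacement. Every one-pass algorithm that samples without replacement needs more than $N^{1/220}$ bits, even if it reads the whole relation in random order. A separation of this kind holds at every sampling rate $\alpha\ge N^{-1/440}$, with upper bound $O(\alpha^{-1}\log N)$. For $\alpha=o(1/\log^2N)$, this is within a factor $O(\log^2N)$ of the least memory at which the two types of sampling can be told apart. The problem is built for the purpose, and the bounds are asymptotic.**

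## I. Introduction

Rusu and Dobra [1] analyze AGMS sketches [2] computed over Bernoulli samples, samples with replacement, and samples without replacement. Their variance formulas for the last two types have the same terms and differ only in the coefficients. It is natural to ask whether this is a property of their sketch or of small summaries in general. *Can everything that is computed in small space from a sample with replacement also be computed in small space from a sample without replacement?*

With unlimited memory the answer is yes: store the sample, and from time to time replay a stored tuple. The answer is also yes for sketches that ignore the order of their input, since all copies of a tuple can be inserted together. A general streaming algorithm may treat a tuple differently the second time it sees it. Still, a repetition contains no new information. When tuples are short, it seems that a slightly larger memory could keep the few whose repetitions will matter.

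In this paper we show that this is false. An algorithm can compress many tuples into a few words and discover only later which one of them it needs. Our technical contributions are:

- We construct a decision problem that is solved with $O(\alpha^{-1}\log N)$ bits from a sample with replacement of rate $\alpha\ge N^{-1/440}$. The tuples have $O(\log N)$ bits.
- We prove that one pass over the entire relation in random order needs $N^{\Omega(1)}$ bits for this problem. The bound therefore holds for sampling without replacement and Bernoulli sampling at every rate.
- We develop a two-stage argument for the lower bound. The first stage reduces an arbitrary algorithm to a forest of equations that it has used. The second shows that the final state retains useful information about the contents of only a few of them.

Section II defines the model and states the main theorem. Section III constructs the relations. Sections IV and V analyze sampling with and without replacement, respectively. Section VI gives consequences, and Section VII concludes.

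### Related Work

McGregor et al. [3] continued the study of small-space estimation from Bernoulli samples. Without memory limits, the superiority of sampling without replacement is classical; see Hoeffding [4] for sums and Wu and Yang [5] for the simulation argument.

In graph streaming, algorithms are often designed for independent edge samples and then transferred to random order by a separate argument. For example, Kapralov et al. [6] approximate the maximum matching size in $O(\log^2 n)$ bits, within a constant factor from independent samples and within $O(\log^2 n)$ in random order. Random walks have also been transferred [7]. To our knowledge, no earlier result shows that such a transfer can require a superpolynomial increase in memory for a decision problem on short tuples.

The closest work is the streaming switching lemma of Jaeger and Tessaro [8] and Dinur [9]. It bounds the ability of a small-space algorithm to recognize which type of sample it is reading. It leaves open whether repetitions can help to compute something about the data.

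Our construction uses Shamir's secret sharing [10] and sparse parities of a large table, as in the bounded-storage model [11]. Cutting a stream into sparse random graphs is due to Kapralov, Khanna and Sudan [12]. Proposition 4 is an abstract form of the density-restoring partition of [13]. Similar decompositions are applied to advice in [14] and to labeled edges by Fei, Minzer and Wang [15]. Our last use of it follows the idea of spread set systems [16].

## II. Preliminaries

A relation $R$ is a list of $N$ tuples. A sample of rate $\alpha\le1$ is a stream of $m=\lceil\alpha N\rceil$ rows drawn uniformly, with or without replacement. Sampling without replacement at rate 1 is a *random-order scan*.

An algorithm with $S$ bits has at most $2^S$ states and reads its stream once. Its transitions and its output may depend arbitrarily on $N$, $\alpha$, the position in the stream, and a random string that is not charged to the memory. The algorithm of Section IV is deterministic and does not need this generality.

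There are two situations in which replacement is known not to help. The first is when the final state depends only on the multiset of tuples read, as it does for AGMS sketches. One draws $m$ row numbers with replacement and lists the multiplicities $c_1,c_2,\dots$ of the distinct ones. Inserting the $i$-th tuple of a sample without replacement $c_i$ times then gives the correct distribution of the final state. The second situation is when the memory is very small.

*Proposition 1 (Switching Lemma [9]):* If $S\ge\log N$, the acceptance probabilities of an $S$-bit algorithm on $m$ draws with and without replacement from $N$ rows differ by $O(mS\log m/N)$.

Our main result is the following.

*Theorem 1 (Separation):* Let $s$ be a sufficiently large power of two and let $N=s^{220}$. There are distributions $\mathcal R_0,\mathcal R_1$ on relations with $N$ tuples of $O(\log N)$ bits with these properties.

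(a) For every $\alpha\in[N^{-1/440},1]$ there is an algorithm with $O(\alpha^{-1}\log N)$ bits that reads a rate-$\alpha$ sample with replacement of $R\sim\mathcal R_b$ and outputs $b$ with probability at least $0.99$, for both values of $b$.

(b) For every algorithm with at most $s$ bits that reads a random-order scan, the acceptance probabilities under $\mathcal R_0$ and $\mathcal R_1$ differ by $O(1/s)$.

The theorem gives a worst-case promise problem for each $\alpha$. Let $\Pi_b$ consist of the relations in the support of $\mathcal R_b$ on which the algorithm in (a) outputs $b$ with probability at least $2/3$. These two sets are disjoint, and $\mathcal R_b(\Pi_b)\ge0.97$ by Markov's inequality. An algorithm that separates $\Pi_0$ from $\Pi_1$ with probability $2/3$ thus outputs $b$ with probability at least $0.64$ under $\mathcal R_b$. By (b), on a scan it needs more than $N^{1/220}$ bits.

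A scan can discard tuples, so the same bound holds for Bernoulli sampling and for sampling without replacement at any rate.

For $\alpha=o(1/\log^2N)$, Proposition 1 shows that an algorithm with $o(1/(\alpha\log N))$ bits works equally well under both types of sampling. The memory in (a) is therefore within a factor $O(\log^2N)$ of the least for which any separation is possible.

## III. The Relations

Let
$$W=s^{215},\qquad \eta=s^{-4},\qquad N=Ws^5 .$$
Let $V=\{1,\dots,W\}$ be a set of vertices, and let $\mathbb F$ be the field with $W^2$ elements. It has characteristic two.

Each vertex $v$ has two secrets, $\theta(v)\in\mathbb F$ and $\xi(v)\in\{0,1\}\subset\mathbb F$. All secrets are uniform and independent. They are the constant terms of polynomials $p_v$ and $p'_v$ of degree less than 220, whose other coefficients are uniform in $\mathbb F$ and independent. The *parity* of $y\in V^{14}$ is $\xi(y_1)+\dots+\xi(y_{14})\in\{0,1\}$, and we write $\chi_y(\xi)=(-1)^{\text{parity of }y}$.

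Given the polynomials, the $N$ tuples of $R\sim\mathcal R_b$ are generated independently as follows.

- With probability $s^{-4}$ the tuple is a *share* $(v,a,p_v(a),p'_v(a))$, where $v\in V$ and $a\in\mathbb F\setminus\{0\}$ are uniform.
- Otherwise it is a *link* $(u,v,\ell,\ell',y)$. Its *endpoints* $u\ne v$ and its *payload* $y\in V^{14}$ are uniform. If the parity of $y$ is $b$, the link is *faulty* with probability $2\eta$. All other links are *sound*. A sound link has $\ell=\theta(u)+\theta(v)$ and uniform $\ell'$. A faulty link has $\ell'=\theta(u)+\theta(v)$ and uniform $\ell$.

Thus each link asserts the equation $\theta(u)+\theta(v)=\ell$, a few of the equations are wrong, and $b$ is the common parity of the payloads of the wrong ones. We call $\ell+\ell'$ the *tag* of a link. For a faulty link, the tag is the error in its equation.

Let $\mu$ be the uniform distribution on all possible links. Given $(\theta,\xi)$, a link $x$ has density
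$$D_b(x)=|\mathbb F|\Big[(1-p)\,\mathbf 1\{\ell=\theta(u)+\theta(v)\}+p\,\mathbf 1\{\ell'=\theta(u)+\theta(v)\}\Big] \tag{1}$$
with respect to $\mu$, where $p=\eta\,(1+(-1)^b\chi_y(\xi))$. Let $D_*$ be the same expression with $p=\eta$. Each of these densities averages to 1 over $(\ell,\ell')$. Each also averages to 1 over $\theta(u)$ alone, and over $\theta(v)$ alone.

## IV. Sampling with Replacement

To *open* a vertex is to collect 220 of its shares with distinct points $a$ and interpolate its secrets. The algorithm runs $g=\lceil c/\alpha\rceil$ walkers, where $c$ is a large constant. They start at the vertices $1,\dots,g$. The sample is divided into four phases of $\lfloor m/4\rfloor$ draws, and each walker acts as follows.

1. Whenever a link with first endpoint at the current vertex arrives, move to its second endpoint and add $\ell$ to a running sum. Stop after $s^4$ moves.
2. Open the first and last vertices of the walk. Add their $\theta$-values to the sum, and call the result the *residue*.
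3. Store the first arriving link whose tag equals the residue.
4. Open the endpoints and payload vertices of the stored link. If its equation is wrong, report the parity of its payload.

A walker that does not complete a phase gives up. The output is a reported parity if there is one, and 0 otherwise.

*Proposition 2 (Upper Bound):* This algorithm satisfies Theorem 1(a).

*Proof:* Each walker uses $O(\log N)$ bits. A link with a wrong equation is faulty, so every report equals $b$. It remains to show that some walker reports.

With probability $1-o(1)$, every vertex is the first endpoint of at least $s^5/2$ links and has shares at $s/2$ or more distinct points. A phase has at least $N/(5\sqrt s)$ draws. On such a relation, a walker moves with probability at least $s^5/(2N)$ per draw. A vertex that still lacks 220 points receives a new one with probability at least $s/(4N)$ per draw. By Chernoff's bound, with probability $1-o(1)$ all walks finish and every vertex can be opened in every phase.

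Now expose the second endpoint of a link only when a walker uses it. Until some vertex is visited twice, each move leads to a uniformly random other vertex. Hence the walks are disjoint simple paths, except with probability $O((gs^4)^2/W)=o(1)$.

Given $\xi$, links are faulty independently of one another and of the walks. The fault probability is $\eta(1\pm\bar\xi^{\,14})$, where $\bar\xi$ is the average of $(-1)^{\xi(v)}$, and $\bar\xi=o(1)$ with probability $1-o(1)$. So each path has exactly one faulty link with probability $e^{-1}+o(1)$. At least $g/4$ paths do, except with probability $e^{-\Omega(g)}$.

On such a path the sum telescopes, and the residue is the tag of the faulty link. Tags are uniform and independent, also given the walks and faults. Thus no other link has one of these tags, except with probability $gN/|\mathbb F|=o(1)$.

The draws of phase 3 are independent of everything before them. They miss all of these $g/4$ rows with probability at most $(1-g/(4N))^{\lfloor m/4\rfloor}=e^{-\Omega(c)}$. The total failure probability is $e^{-\Omega(c)}+o(1)\le0.01$. ∎

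## V. Sampling without Replacement

Phases 1 and 2 also make sense on a scan, but by the time they finish, the faulty link has gone by. To use the residue, an algorithm would apparently have to keep the payloads of all $s^4$ links on its path. In this section we prove that no algorithm with $s$ bits finds a way around this.

### A. Reduction to One Epoch

Consider the following *epoch game*. The secrets $(\theta,\xi)$ are uniform. A deterministic algorithm with $s$ bits starts in a state that is an arbitrary function of the secrets. It reads $Ws^3$ independent links of density $D_b$, using transitions that do not depend on the secrets. Acceptance is an arbitrary function of its final state $M$ and the secrets.

*Proposition 3 (One Epoch):* In the epoch game, the acceptance probabilities for $b=0$ and $b=1$ differ by $O(s^{-3})$.

*Proof of Theorem 1(b) from Proposition 3:* Given the polynomials, a random-order scan is a sequence of $N$ independent tuples. Cut it into $s^2$ epochs of length $Ws^3$, and change $b$ from 0 to 1 in one epoch at a time.

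Consider one such change. Some vertex has 220 or more shares in this epoch with probability at most $Ws^{-220}=s^{-5}$. Otherwise, condition on the positions and contents of the shares in the epoch. The secrets remain uniform.

The polynomials and all other epochs can now be generated from the secrets and independent coins. Fix these coins and the algorithm's random string. What remains is an epoch game, after padding with links that are ignored. Summing over the epochs gives $s^2\cdot O(s^{-3})=O(1/s)$. ∎

The rest of this section proves Proposition 3. We use the parameters
$$n=Ws^{-9},\qquad T=s^{12},\qquad \delta=s^{-16},\qquad K=s^{30},\qquad z=s^{35}.$$
An epoch consists of $T$ *chunks* of $n$ links. Unspecified constants are absolute.

### B. Generic Tools

The first tool is used three times. In a finite probability space, suppose that certain events are called *facts* and have positive weights. Certain sets of facts, including the empty set, are called *admissible*. For a set $\pi$ of facts, let $\mathrm{wt}(\pi)$ be the product of their weights, and let $P(\pi)$ be the probability that they all hold.

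*Proposition 4 (Partition):* Suppose that $P(\pi)\le\mathrm{wt}(\pi)$ for all admissible $\pi$. Let $\kappa>1$, and let $M$ take at most $2^s$ values on an event $A$. Then $A$ can be partitioned into cells $C$, each with an admissible set $\pi_C$ and a *depth* $h_C\ge0$, such that:

1. On $C$, the function $M$ is constant and $\pi_C$ holds. Moreover, $\kappa^{|\pi_C|}\le2^{h_C}$ and $P(C)\ge2^{-h_C}\mathrm{wt}(\pi_C)$.
2. If $\pi$ is disjoint from $\pi_C$ and $\pi\cup\pi_C$ is admissible, then $P(\pi\mid C)\le\kappa^{|\pi|}\mathrm{wt}(\pi)$.
3. The cells of depth greater than $h$ have total probability at most $2^{s-h}$.

Each cell is a level set of $M$ in $A$, intersected with a Boolean combination of facts.

*Proof:* Treat each level set separately, and let $B$ be the part of it not yet assigned to a cell. Choose a maximal admissible $\pi_C$ such that
$$P(\pi_C\mid B)\ge\kappa^{|\pi_C|}\mathrm{wt}(\pi_C).$$
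The empty set satisfies this inequality, so a choice exists. Let $C$ be the part of $B$ where $\pi_C$ holds, put $h_C=-\log_2P(B)$, and repeat.

Item 1 follows from the inequality and $P(\pi_C)\le\mathrm{wt}(\pi_C)$. Item 2 follows from maximality. In each level set, the cells of depth greater than $h$ lie in a single remainder of probability less than $2^{-h}$. This gives item 3. ∎

We view links as edges between their endpoints, and write $V(J)$ for the endpoints of a set $J$ of links. Let $Z\subseteq V$.

- $J$ is *acyclic over $Z$* if merging $Z$ into one vertex leaves no cycle. Loops and parallel edges count as cycles.
- $J$ is *closed over $Z$* if no vertex outside $Z$ has degree exactly one.
- The *excess* of $J$ is $|J|-|V(J)\setminus Z|$.

A set that is not acyclic over $Z$ contains a nonempty closed set. Write $D_b(J)=\prod_{x\in J}D_b(x)$. If $J$ is acyclic over $Z$, then removing leaves one at a time gives
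$$E[D_b(J)]=1, \tag{2}$$
where $\xi$ and $\theta|_Z$ are fixed and $\theta$ is uniform outside $Z$. The same holds for $D_*$, and for any product of factors $|\mathbb F|\,\mathbf 1\{\theta(u)+\theta(v)=\text{constant}\}$ over the links of $J$.

*Proposition 5 (Closed Sets):* Let $|Z|\le z$, $1\le k\le W/2$ and $a\ge0$. The probability that $k$ links with independent uniform endpoints are closed over $Z$ and have excess at least $a$ is at most
$$(10k/W)^k\,\big(2\max(k,z^2)/W\big)^a .$$
The expected number of such $k$-subsets among $n'$ links is at most $(28n'/W)^k(2\max(k,z^2)/W)^a$.

*Proof:* Classify each of the $2k$ endpoints as a member of $Z$, a first occurrence outside $Z$, or a repetition outside $Z$. There are at most $9^k$ classifications. Suppose that $i$ endpoints lie in $Z$ and that there are $k-x$ first occurrences, where $x\ge a$ is the excess. Closedness gives $i\le2x$. With $W'=W-1$, the classification has probability at most
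$$\Big(\frac z{W'}\Big)^i\Big(\frac k{W'}\Big)^{k+x-i}\le\Big(\frac k{W'}\Big)^k\Big(\frac{\max(k,z^2)}{W'}\Big)^x .$$
This proves the first claim. The second follows from $\binom{n'}k\le(en'/k)^k$. ∎

The last tool shows that a message which singles out no link says almost nothing about $\theta$.

*Proposition 6 (Dense Chunks):* Let $X$ be a random sequence of at most $n$ links. Suppose that, for every set $I$ of positions, $X_I$ has density at most $(1+\delta)^{|I|}$ with respect to $\mu^{|I|}$. Fix $b$, $\xi$, and $\theta|_Z$, where $|Z|\le z$. Let $H(\theta)=E_X\prod_iD_b(X_i)$. If $\theta$ is uniform outside $Z$, then
$$E\big[H\cdot\mathbf 1\{H>1+s^{-15}\}\big]\le2^{-4s}.$$

*Proof:* Put $\Delta=D_b-1$ and $q=4s$. Expanding the product gives $H=1+H_1+H_2$, where $H_1$ contains the terms with one factor $\Delta$ and $H_2$ those with at least two. We show that both have $L^q$ norm $O(s^{-16})$.

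*Terms with at least two factors.* Expand $E[H_2^q]$ using $q$ independent copies of $X$. Each term selects $k\ge2q$ of at most $qn$ links. Its average over $\theta$ vanishes unless the selected links are closed over $Z$. In the closed case, use $|\Delta|\le1+D_b$, bound the joint density by $2^k$, and integrate over the labels $\ell,\ell'$. The term is then at most $4^k$ times the probability that $k$ uniform links are closed. By Proposition 5,
$$E[H_2^q]\le\sum_{k\ge2q}(112qn/W)^k .$$
Hence $\|H_2\|_q=O((qn/W)^2)=O(s^{-16})$.

*Terms with one factor.* Let $f_i$ be the density of $X_i$, and put $f=\sum_i(f_i-1)$. Since $E_\mu\Delta=0$, we have $H_1=E_\mu[f\Delta]$. Also $|f|\le n$ and $E_\mu f^2\le n^2\delta$, because $E_\mu(f_i-1)^2\le\delta$. Write
$$H_1=\sum_{\{u,v\}}\phi_{uv},\qquad \phi_{uv}=\binom W2^{-1}E_\mu\big[f\Delta\mid\text{endpoints }\{u,v\}\big].$$
Each $\phi_{uv}$ is a function of $\theta(u)+\theta(v)$. It is bounded by $O(n/W^2)$ and has mean zero when its argument is uniform. Jensen's inequality for the density $D_b$ bounds its variance by $\binom W2^{-2}E_\mu[f^2\mid\{u,v\}]$. These variances sum to $O(n^2\delta/W^2)$.

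Order the vertices with $Z$ first. For $v\notin Z$, let $\zeta_v$ be the sum of $\phi_{uv}$ over the vertices $u$ before $v$, and let $\beta_v^2$ be the sum of the corresponding variances. Given $\theta(v)$, the terms with $u\notin Z$ are independent and centered.

We use two standard inequalities. A sum of independent centered variables, each bounded by $B$ and with total variance $\beta^2$, has $L^q$ norm $O(\sqrt q\,\beta+qB)$ (Bernstein, see [17]). Martingale differences satisfy $\|\sum\zeta_v\|_q^2\le q\sum\|\zeta_v\|_q^2$ [18]. The first gives $\|\zeta_v\|_q=O(\sqrt q\,\beta_v+zn/W^2)$. The $\zeta_v$ are martingale differences, so after adding the pairs inside $Z$ we obtain
$$\|H_1\|_q=O\Big(\frac{qn\sqrt\delta}W+\frac{\sqrt q\,zn}{W^{3/2}}+\frac{z^2n}{W^2}\Big)=O(s^{-16}).$$

Finally, $H\le2\,(s^{15}(H-1))^q$ whenever $H>1+s^{-15}$. The expectation in the statement is therefore at most $2\,(O(1/s))^{4s}\le2^{-4s}$. ∎

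### C. The Initial State

We first control what the initial state knows about the secrets. Discard a pair $(\theta,\xi)$ if, for this $\theta$, less than a fraction $2^{-2s}$ of all $\xi'$ give the same initial state. This discards probability at most $2^{-s}$.

Apply Proposition 4 to the remaining event and the initial state, with $\kappa=1+s^{-33}$. The facts prescribe one value $\theta(v)$ and have weight $1/|\mathbb F|$. A set of facts is admissible if their vertices are distinct. Discard the cells of depth greater than $2s$, which have total probability at most $2^{-s}$.

It suffices to prove Proposition 3 conditionally on one remaining cell. On it, the initial state is constant and $\theta$ is fixed on a set $U$ with $|U|\le2s^{34}$. Let $\rho$ be the conditional law of the secrets. Let $\nu$ be the uniform law subject only to the fixed values on $U$. Then:

- **(R1)** $\rho\le2^{2s}\nu$.
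- **(R2)** $E_\rho f\le(1+O(s^{-3}))E_\nu f$ for every nonnegative function $f$ of at most $2K$ coordinates of $\theta$.
- **(R3)** Under $\rho$ and given $\theta$, the table $\xi$ has density at most $2^{2s}$ with respect to the uniform law.

The first two properties follow from items 1 and 2 of Proposition 4. The third holds because the facts involve only $\theta$, so the partition does not shrink the set of $\xi$ that accompany a given $\theta$.

### D. From the Stream to a Forest

For each chunk and each state at its beginning, apply Proposition 4 to $\mu^n$ and the state at its end, with $\kappa=1+\delta$. The facts prescribe the link at one position, and their weights are their probabilities. A set of facts is admissible if their positions are distinct. We call the links prescribed by $\pi_C$ *fixed*.

A run determines a sequence $\tau$ of $T$ cells, and $\tau$ determines the final state $M$. Let $F_t$ be the set of fixed links in the first $t$ cells, and put $F=F_T$. Call $\tau$ *regular* if:

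- all its cells have depth at most $4s$;
- $F$ is acyclic over $U$;
- the payloads in $F$ are distinct.

A cell of depth at most $4s$ fixes at most $4s/\delta$ links. So for regular $\tau$, the set $F$ is a forest with at most $8s^{29}\le K$ vertices.

For an event $A$ determined by $(M,\theta,\xi)$, define
$$Q_b(A)=E_\rho\,E_\mu\big[\mathbf 1\{\tau\text{ regular}\}\,\mathbf 1_A\,D_b(F)\big].$$
Here $E_\mu$ refers to a run on uniform links that are independent of the secrets. Define $Q_*$ in the same way from $D_*$. Let $P_b$ denote probability in the actual game with secrets drawn from $\rho$.

*Proposition 7 (Reduction to a Forest):* For every such event $A$,
$$P_b(A)\le(1+O(s^{-3}))\,Q_b(A)+O(s^{-3}).$$

*Proof:* Let $\mu(\tau)$ be the probability of $\tau$ on uniform links. In the actual game, given the secrets, its probability is
$$\mu(\tau)\,D_b(F)\prod_{t=1}^TH_t . \tag{3}$$
Here $H_t$ is the average, over the $t$-th cell, of the product of $D_b$ over the links that are not fixed. The same formula holds for prefixes of $\tau$. By item 2 of Proposition 4, each $H_t$ has the form required in Proposition 6.

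Say that chunk $t$ fails if one of the following occurs. We test them in order.

1. The whole chunk is not acyclic over $U\cup V(F_{t-1})$.
2. Its cell has depth greater than $4s$.
3. $H_t>1+s^{-15}$.

We bound the probability that the first failure occurs in chunk $t$. Before it, $F_{t-1}$ is acyclic over $U$, and the product of the earlier factors $H$ is at most $(1+s^{-15})^T=1+O(s^{-3})\le2$.

The endpoints in the chunk are uniform and independent of the past. A closed set with a single link has excess one. By Proposition 5, the first kind of failure therefore has probability $O(nz^2/W^2+n^2/W^2)=O(s^{-18})$.

For the second kind, $F_{t-1}$ together with the whole chunk is acyclic over $U$. Use (3) for the prefix and replace $\rho$ by $2^{2s}\nu$. By (2), the product of the densities $D_b$ then averages to 1. Item 3 of Proposition 4 bounds the probability by $2\cdot2^{2s}\cdot2^{-3s}$.

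For the third kind, use (3) for the first $t$ cells and make the same replacement. Condition on $\xi$ and on $\theta$ restricted to $U\cup V(F_t)$, a set of size at most $z$. This fixes $D_b(F_t)$, whose mean is 1. Proposition 6 bounds the probability by $2\cdot2^{2s}\cdot2^{-4s}$.

Summing over the chunks gives $O(s^{-6})$. Two payloads coincide with probability at most $N^2/W^{14}$. Outside these events, $\tau$ is regular and $\prod_tH_t\le1+O(s^{-3})$. The claim now follows from (3). ∎

### E. What the Final State Retains

The forest can have many more than $1/\eta$ links, so it can contain many faulty ones. We must use the fact that acceptance depends on $F$ only through $M$. Throughout this subsection, runs are on uniform links.

For every link, toss an independent coin that declares $\ell$ *active* with probability $1-\eta$, and $\ell'$ active otherwise. The *active equation* of the link states that $\theta(u)+\theta(v)$ equals its active label.

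For regular $\tau$, root each tree of $F$ by a fixed rule. Number the vertices of $F$ in depth-first preorder, tree after tree, and let $\iota(v)\le K$ be the number of $v$. The vertices below a link $e$ occupy an interval of numbers. The *shift* $\sigma_e\in\mathbb F^K$ equals the tag of $e$ on this interval and is zero elsewhere. There are at most $K^2|\mathbb F|$ possible shifts.

We use two kinds of facts. Both include the requirement that $\tau$ is regular.

- A *connection* $(v,v',i,i',\gamma)$ states that the distinct vertices $v,v'$ lie in one tree of $F$, that their numbers are $i,i'$, and that the active labels on the path between them sum to $\gamma$. Its weight is $\lambda/|\mathbb F|$, where $\lambda=2Tz^2/W=2s^{-133}$.
- A *record* $(y,\sigma)$ states that $F$ has a link with payload $y$ and shift $\sigma$. Its weight is $N/W^{14}$.

A set of facts is admissible if the vertex pairs of its connections form a forest without parallel edges, and its records have distinct payloads.

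*Proposition 8 (Facts Are Rare):* $P(\pi)\le\mathrm{wt}(\pi)$ for every admissible $\pi$.

*Proof:* Suppose that $\pi$ has $r$ connections and $j$ records. The $j$ payloads all occur in the epoch with probability at most $(N/W^{14})^j$. Condition on all payloads and coins. The endpoints and active labels remain uniform and independent. It suffices to show that the connections now hold with probability at most $(\lambda/|\mathbb F|)^r$. We may assume that their vertex set $Y$ has size at most $K$.

Identify a pair of vertices with its indicator vector in $\mathbb F_2^V$. The connections span a space $L$ of dimension $r$, and their values $\gamma$ define an $\mathbb F_2$-linear map from $L$ to $\mathbb F$. If they hold, every vector of $L$ is the sum of a unique set of links of $F$. The active labels of these links sum to the value of the map.

Let $a_t$ be the increase of $\dim(L\cap\operatorname{span}F_t)$ in chunk $t$. Then $\sum_ta_t=r$. Suppose that $a_t=a\ge1$, and take a minimal set $J$ of fixed links of chunk $t$ that achieves this increase. Every link of $J$ occurs in the representation of some vector of $L$. Hence $J$ is closed over $Z=Y\cup V(F_{t-1})$.

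The representations of the vectors in $L\cap\operatorname{span}F_t$, restricted to $J$, form a space of dimension $a$. Each restriction has even degree at every vertex outside $Z$. These $|V(J)\setminus Z|$ parity conditions are independent, since $J$ is a forest in which every tree meets $Z$. So $J$ has excess at least $a$.

Moreover, the active labels of $J$ satisfy $a$ independent linear equations, which are determined by the past and the endpoints of $J$. Given the past, Proposition 5 bounds the probability that chunk $t$ contains such a set by
$$\sum_{k=1}^{K}\Big(\frac{28n}W\Big)^k\Big(\frac{2z^2}W\Big)^a|\mathbb F|^{-a}\le\Big(\frac{2z^2}{W|\mathbb F|}\Big)^a .$$
Multiply over the chunks and sum over the at most $T^r$ sequences $(a_t)$. ∎

*Proposition 9 (Forgetting):* For every event $A$ determined by $(M,\theta,\xi)$,
$$|Q_b(A)-Q_*(A)|=O(s^{-3}).$$

*Proof:* For $\sigma\in\mathbb F^K$, put
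$$w_\sigma(\theta)=|\mathbb F|^{|F|}\,\mathbf 1\{v\mapsto\theta(v)+\sigma(\iota(v))\text{ satisfies all active equations of }F\}.$$
By (2), $E_\nu w_\sigma=1$. By (R2), $E_\rho w_\sigma\le2$.

*Expansion.* Let $d_e$ be $|\mathbb F|$ times the indicator of the active equation of $e$. Let $d'_e$ be the same for the other label. By (1),
$$D_*(e)=E_{\rm coin}[d_e],\qquad D_b(e)=E_{\rm coin}\big[d_e\pm\eta\,\chi_{y_e}(\xi)\,(d'_e-d_e)\big],$$
where $y_e$ is the payload of $e$ and the sign depends only on $b$ and the coin. Adding $\sigma_e$ exchanges the two labels of $e$ and leaves the equations of all other links unchanged. Therefore
$$D_b(F)-D_*(F)=E_{\rm coins}\sum_{\emptyset\ne J\subseteq F}\ \sum_{J'\subseteq J}\pm\,\eta^{|J|}\Big(\prod_{e\in J}\chi_{y_e}(\xi)\Big)\,w_{\sum_{e\in J'}\sigma_e}(\theta). \tag{4}$$

By Proposition 8, we can apply Proposition 4 to the uniform links and the coins, on the event that $\tau$ is regular, with the final state $M$ and $\kappa=2$. Let $\Sigma$ be the double sum in (4). Since $M$ is constant on each cell,
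$$|Q_b(A)-Q_*(A)|\le\sum_CP(C)\;E_\rho\big|E[\Sigma\mid C]\big| . \tag{5}$$

Fix a cell $C$ of depth $h$, and let $r$ be the number of connections in $\pi_C$. Call a link of $F$ *marked* if its record belongs to $\pi_C$. There are at most $h$ marked links, and their payloads and shifts are constant on $C$.

*Terms with only marked links.* Their contribution to $E_\rho|E[\Sigma\mid C]|$ is at most
$$2\big((1+2\eta)^h-1\big). \tag{6}$$

*Terms with $j\ge1$ unmarked links.* Note that $j\le K$. List the unmarked links of $J$ in increasing order of payload. Group the terms according to:

- the marked parts of $J$ and $J'$;
- the shifts $\sigma_1,\dots,\sigma_j$ of the listed links;
- which of the listed links belong to $J'$.

For each choice of the marked parts there are at most $(2K^2|\mathbb F|)^j=(2s^{490})^j$ groups. Within a group, the total shift $\sigma=\sum_{e\in J'}\sigma_e$ is a fixed vector. Apart from $\eta^{|J|}$ and the character of the marked payloads, which has absolute value 1, the group contributes
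$$\Phi(\theta,\xi)=\sum_{\mathbf y}c_{\mathbf y}(\theta)\prod_{i=1}^j\chi_{y^{(i)}}(\xi).$$
Here $\mathbf y=(y^{(1)},\dots,y^{(j)})$ ranges over increasing lists of payloads that do not occur in $\pi_C$. Let $B_{\mathbf y}$ be the event that all the records $(y^{(i)},\sigma_i)$ hold. Then
$$|c_{\mathbf y}(\theta)|\le\Gamma_{\mathbf y}(\theta):=E\big[\mathbf 1_{B_{\mathbf y}}\,w_\sigma(\theta)\mid C\big].$$

*A second moment.* We claim that
$$\sum_{\mathbf y}E_\rho\Gamma_{\mathbf y}^2\le4\,|\mathbb F|^r\,(2KN/W^{14})^j . \tag{7}$$
Write $\Gamma_{\mathbf y}^2$ using two independent outcomes in $C$, with forests $F,F'$ and functions $w_\sigma,w'_\sigma$. By (R2), we may replace $\rho$ by $\nu$ at the cost of a factor 2. Fix the second outcome and the values of $\theta$ on $Z=U\cup V(F')$. This fixes $w'_\sigma$. Note that $Z$ contains all the vertices of the connections in $\pi_C$.

The trees of $F$ partition $Z\cap V(F)$ into classes. Extend the $r$ connections of $\pi_C$ by $t\ge0$ further connections that hold in $F$, so as to obtain a spanning tree of each class. The average of $w_\sigma$ over $\theta$ outside $Z$ is either $0$ or $|\mathbb F|^{r+t}$. In the second case, each further connection $(v,v',i,i',\gamma)$ satisfies
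$$\gamma=\theta(v)+\theta(v')+\sigma(i)+\sigma(i').$$
So there are at most $(z^2K^2)^t$ possibilities for the further connections. Together with $\pi_C$ and the $j$ records, they form an admissible set. By item 2 of Proposition 4, the average of $\mathbf 1_{B_{\mathbf y}}w_\sigma$ over the first outcome and over $\theta$ outside $Z$ is at most
$$\sum_{t\ge0}(z^2K^2)^t\,|\mathbb F|^{r+t}\Big(\frac{2\lambda}{|\mathbb F|}\Big)^t\Big(\frac{2N}{W^{14}}\Big)^j\le2\,|\mathbb F|^r\Big(\frac{2N}{W^{14}}\Big)^j ,$$
because $2\lambda z^2K^2=4s^{-3}$. Finally, $E_\nu w'_\sigma=1$, and the second outcome lies in $B_{\mathbf y}$ for at most $K^j$ lists $\mathbf y$. This proves (7).

All the functions $\Gamma_{\mathbf y}$ vanish unless $\theta$ satisfies the $r$ equations given by the connections of $\pi_C$, shifted by $\sigma$. These connections are acyclic over $U$, because they form a forest and hold for a regular $\tau$. So their equations hold with $\nu$-probability $|\mathbb F|^{-r}$, and with $\rho$-probability at most $2|\mathbb F|^{-r}$. By (7) and the Cauchy–Schwarz inequality,
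$$E_\rho\Big(\sum_{\mathbf y}\Gamma_{\mathbf y}^2\Big)^{1/2}\le3\,(2KN/W^{14})^{j/2}. \tag{8}$$

*Averaging over $\xi$.* A uniformly random sequence of $14j$ vertices produces a given character $\chi$ with probability
$$E\big[\chi(\xi)\,\bar\xi^{\,14j}\big]\le E\big[\bar\xi^{\,14j}\big]\le(14j/W)^{7j}.$$
Here $\xi$ is uniform and $\bar\xi$ is the average of $(-1)^{\xi(v)}$. So at most $W^{14j}(14K/W)^{7j}$ lists $\mathbf y$ produce the same character. By Parseval's identity,
$$\|\Phi(\theta,\cdot)\|_2^2\le W^{14j}(14K/W)^{7j}\sum_{\mathbf y}\Gamma_{\mathbf y}(\theta)^2 .$$

A polynomial $f$ of degree at most $d$ in uniform independent signs satisfies $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$ [19]. Together with (R3), this gives
$$E_\rho\big[\,|\Phi|\bigm|\theta\,\big]\le2\,\|\Phi(\theta,\cdot)\|_{2s}\le2\,(2s)^{7j}\,\|\Phi(\theta,\cdot)\|_2 .$$
Combining the last two bounds with (8), we obtain
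$$E_\rho|\Phi|\le6\,\big[(2s)^{14}\cdot2KN\cdot(14K/W)^7\big]^{j/2}\le6\,s^{-515j},$$
since the quantity in brackets is $O(s^{-1031})$.

*Summation.* The choices of the marked parts, weighted by their powers of $\eta$, sum to at most $(1+2\eta)^h$. Hence all terms with unmarked links together contribute at most
$$6\,(1+2\eta)^h\sum_{j\ge1}(2s^{-25})^j=O(s^{-25})\,(1+2\eta)^h . \tag{9}$$
By item 3 of Proposition 4, the cells of depth greater than $s+x$ have total probability at most $2^{-x}$. Therefore
$$\sum_CP(C)\big((1+2\eta)^{h_C}-1\big)=O(s\eta)=O(s^{-3}).$$
Substituting (6) and (9) into (5) completes the proof. ∎

*Proof of Proposition 3:* By (2) and (R2), the measure $Q_*$ has total mass at most $1+O(s^{-3})$. Let $A$ be the event of acceptance. Propositions 7 and 9 give
$$P_0(A)+P_1(A^c)\le Q_*(A)+Q_*(A^c)+O(s^{-3})\le1+O(s^{-3}).$$
Thus $P_0(A)-P_1(A)\le O(s^{-3})$, and the opposite difference is bounded in the same way. Averaging over the cells of Section V-C and adding the discarded probability proves the proposition. This completes the proof of Theorem 1. ∎

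## VI. Applications

### A. Size of Join

The separation can be stated for a counting query. Join a link with 220 shares, at distinct points, for each of its two endpoints and fourteen payload vertices. Keep the result if interpolation shows that the link's equation is wrong and that its payload has parity 1. This is a self-join of a constant number of copies of $R$, with arithmetic selection predicates.

The result is empty on $\Pi_0$. It is nonempty on $\Pi_1$, because the algorithm of Section IV outputs 1 only after collecting a result tuple. So, under the promise, a 10% sample with replacement decides in $O(\log N)$ bits whether the join is empty. A single scan needs more than $N^{1/220}$ bits to approximate its size within any multiplicative factor.

### B. Online Aggregation

An online aggregation engine reads a relation in random order. One might hope for a general method that converts any small-space estimator designed for independent draws into one that works during such a scan. By Theorem 1, no such method exists with memory polynomial in $S$ and $\log N$. This remains true if the converted estimator may finish the scan while the original uses only $N/10$ draws.

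### C. Fresh Samples from a Generative Model

The argument of Section V-A loses $O(s^{-3})$ per epoch and applies to any number of epochs. On a stream of $\lceil\sqrt s\rceil N$ independent tuples from the model of Section III, an $s$-bit algorithm therefore has advantage only $O(s^{-1/2})$. For this problem and this amount of memory, $N/10$ draws with replacement from a fixed data set of size $N$ succeed where $N^{1+1/440}$ fresh observations fail.

## VII. Conclusions

For order-independent sketches, sampling without replacement can always imitate sampling with replacement. For general one-pass algorithms, we showed that giving up replacement can raise the memory needed for a promise problem from $O(\log N)$ to $N^{\Omega(1)}$ bits, even when the tuples are short and the whole relation is read. A repeated tuple is useful because it can arrive after the algorithm has learned that the tuple matters.

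We did not optimize the exponent $1/220$, and the construction has no practical significance at realistic sizes. It remains open whether a standard problem, such as estimating matching size, shows a similar gap. It is also open whether a small sample with replacement can outperform any constant number of random-order passes.
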